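# The limits of thresholds and flat tolls in an infinite-server queue with several customer types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Li model a toll park as an infinite-server queue in which a customer earns a reward and pays a cost determined by the crowd found on entry. They optimize admission thresholds for one customer type and propose an extension to several types. We determine how much thresholds can lose in that extension, for Poisson arrivals and types known to the administrator. Suppose first that sojourn times are exponential, with means within a factor $M$ of each other. In the large-system limit, the worst-case ratio of the optimal welfare to that of the best type-dependent thresholds is exactly $1+\ln M$. With $K$ exponential types and unrestricted means, it is exactly $K$. More generally, fix finitely many sojourn laws with means $1/\mu_i$ whose continuous hazard rates approach finite limits $\theta_i$ from below. The worst-case limiting ratio is then the area $\Gamma$ of the union of the rectangles $[0,1/\mu_i]\times[0,\theta_i]$. The lower bounds use linear costs and periodic opening hours, and they also hold for revenue. At every finite size, flat tolls collect at least a fraction $1/(1+\Gamma)$ of the optimal welfare.

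## 1 Introduction

In an infinite-server queue nobody waits, but customers may still dislike a crowd. Su and Li [13] describe parks and resorts in this way: a visitor who finds $n$ others inside receives $R-c(n)$. For one type of visitor and polynomial costs with nonnegative coefficients, they find the thresholds that maximize welfare and revenue. Each threshold can be induced by a flat toll. Their work follows the observable queue of Naor [10] and the unobservable queue of Edelson and Hildebrand [2]; see Hassin and Haviv [5] for this literature.

For several customer types, earlier work gives strong support to simple controls. Miller [9] and Feinberg and Yang [4] prove that type-dependent thresholds (trunk reservation) are optimal in Markovian models with a common service rate. Hunt and Laws [7] show that trunk reservation remains asymptotically optimal in a large single-resource loss system with unequal holding times. Paschalidis and Tsitsiklis [12] prove an analogous result for static prices. For loss systems of any size with general holding times, Levi and Radovanović [8] obtain half of the optimum by static admission. Elmachtoub and Shi [3] obtain $15/19$ by static prices when valuations are regular.

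In the other direction, Hassin and Ravner [6] show that a timer can beat random admission by an unbounded factor in the unobservable $M/M/1$ queue. This happens in a limit where both welfare rates vanish.

Su and Li close by proposing a park with several types of visitors, priced separately, and they suggest that methods such as those of [4] will carry over. To our knowledge, the performance of thresholds in that model has not been determined. We show that they have no constant-factor guarantee, even with stationary demand, linear costs and exponential sojourn times.

The cause is that the cost is assessed only on entry. Suppose that some visitors stay long and dislike crowds, while others stay briefly and tolerate them. The park can admit the first group, then the second, and then wait briefly for the second group to leave. Both groups are served well, although no single crowd level suits both.

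We find the exact size of this effect in large systems. A coupling shows that thresholds, and all other monotone admission rules, hold the crowd near one level. A potential function bounds what any policy can gain over such rules. Explicit timetables then approach the bound. For exponential sojourn times and costs of a common shape, we also show that a large gain requires many types, widely different sojourn times and widely different sensitivities to crowding, all at once.

Some of the ingredients are known. For exponential laws, our constant has the same form as the one found by Ball and Queyranne [1] for online booking, with service rates in place of fares. Like theirs, our examples rest on an equal-revenue curve. Deriving concentration from a contracting coupling is a standard method; see Ollivier [11]. Our use of Erlang's formula in Theorem 2(a) follows [8].

Section 2 defines the model. Section 3 states the results on thresholds and the upper bounds, and Section 4 gives the matching examples. Section 5 contains numerical illustrations. The proofs are in Section 6, and Section 7 lists open questions.

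## 2 Formulation and Preliminaries

An *instance* has finitely many types $i=1,\dots,K$. Type $i$ arrives as a Poisson process of rate $\Lambda_i>0$. Its sojourn times have law $B_i$, survival function $\bar B_i$ and mean $1/\mu_i$. We put $\rho_i=\Lambda_i/\mu_i$. All arrival processes and sojourn times are independent, and the system starts empty. Let $X_i(t)$ be the number of type $i$ customers present, and let $N(t)=\sum_iX_i(t)$.

A type $i$ customer who joins when $n$ others are present receives
$$u_i(n)=R_i-c_i(n).$$
Here $R_i>0$, and $c_i$ is continuous and strictly increasing on $[0,\infty)$ with $c_i(0)=0$. We assume that there is a number $Z$ with $u_i(Z)<0$ for all $i$. This covers the costs of [13]. Costs are *linear* if $c_i(x)=C_ix$. A customer who does not join is lost and receives zero.

Throughout the paper we make the following assumption.

**(H)** Each $B_i$ has a continuous hazard rate $h_i$, and $h_i(t)\le\theta_i:=\lim_{v\to\infty}h_i(v)\in(0,\infty)$ for all $t\ge0$.

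Thus $\mu_i\le\theta_i$. An exponential law has $\theta_i=\mu_i$. A gamma or Erlang law of shape $k\ge1$ has $\theta_i=k\mu_i$.

The administrator sees the type of each arrival. A *policy* admits or rejects the arrival using the past and independent randomization, without knowing remaining sojourn times. Its *welfare* is the upper limit, as $T\to\infty$, of the expected total utility in $[0,T]$ divided by $T$. Comparison with admitting everybody gives the following fact.

**(D)** Under every policy, $X_i(t)$ is stochastically dominated by a Poisson variable of mean $\rho_i$.

A *threshold policy* admits type $i$ exactly when $N<n_i$. If the count is posted, the flat toll $u_i(n_i-1)$ induces this behavior, with $n_i=0$ meaning that the type is excluded. The *revenue* is the long-run rate of income from these tolls. A *monotone policy* admits type $i$ with probability $a_i(N)$, where each $a_i$ is nonincreasing. This class contains both thresholds and constant joining probabilities.

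Let $S_m$ and $S_s$ be the suprema of revenue and of welfare over threshold policies. Let $S_{\rm mon}$ and $W$ be the suprema of welfare over monotone policies and over all policies. Then
$$0<S_m\le S_s\le S_{\rm mon}\le W.$$

The system of *size* $L\ge1$ has arrival rates $L\Lambda_i$ and utilities $u_i(n/L)$. It is again an instance, and we write $W(L)$, $S_s(L)$ and so on for its values. Our main object is
$$r=\limsup_{L\to\infty}\frac{W(L)}{S_s(L)}.$$

Write $|x|=\sum_ix_i$. The *steady-state value* of an instance is
$$g=\max\Big\{\sum_i\mu_ix_iu_i(|x|):\ 0\le x_i\le\rho_i\Big\}>0.\tag{1}$$
With joining probabilities $x_i/\rho_i$, this is the multi-type form of the unobservable optimum in [13]. Deleting the types with negative utility and using monotonicity gives
$$\sum_i\mu_ix_iu_i(z)^+\le g\qquad\text{whenever }0\le x_i\le\rho_i\text{ and }|x|\le z.\tag{2}$$

Finally, put $\theta(s)=\max\{\theta_i:1/\mu_i>s\}$, with $\max\emptyset=0$, and define
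$$\Gamma=\int_0^\infty\theta(s)\,ds=\operatorname{area}\bigcup_i\,[0,1/\mu_i]\times[0,\theta_i].\tag{3}$$
This number depends only on the set of sojourn laws. For exponential laws with distinct rates $\mu_1<\dots<\mu_d$,
$$\Gamma=1+\sum_{j=2}^d\Big(1-\frac{\mu_{j-1}}{\mu_j}\Big)\le1+\ln\frac{\mu_d}{\mu_1}.\tag{4}$$

## 3 The Observable Model

### 3.1 Thresholds and Flat Tolls

We first identify what thresholds achieve in a large system. The proofs of Theorems 1–5 are given in Section 6.

**Theorem 1.** *For every instance, $S_m(L)/L$, $S_s(L)/L$ and $S_{\rm mon}(L)/L$ all converge to $g$ as $L\to\infty$.*

**Remark 1.** It follows that $r=\limsup_L W(L)/(Lg)$. In particular, $r$ does not change if $S_s$ is replaced by $S_m$ or $S_{\rm mon}$. A toll that rises with the posted count also induces a threshold for each type, so it gives no more welfare than $S_s$.

### 3.2 Social Optimality

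In the loss models of [7, 8, 12], a steady-state program bounds the value of every policy. Here the bound acquires the factor $\Gamma$.

**Theorem 2.** *For every instance:*

**(a)** $W\le(1+\Gamma)S_m$.

**(b)** $r\le\Gamma$.

For exponential laws there are two further bounds.

**Theorem 3.** *Suppose that all sojourn times are exponential.*

**(a)** $W\le KS_s$.

**(b)** *If $c_i=C_ic$ for a common function $c$, and $\max_iC_i/\min_iC_i\le\Delta$, then $r\le1+\ln\Delta$.*

**Remark 2.** With exponential sojourn times, thresholds are therefore asymptotically optimal if the types share a service rate. They are also asymptotically optimal if the types share a cost function. A loss of order $L$ requires the types to differ in both respects.

## 4 The Unobservable Model

### 4.1 Timetables

Now suppose that the count is seen by neither the customers nor the administrator. A *timetable* admits each type during fixed time windows, repeated periodically. It charges type $i$ a flat toll that never exceeds the expected utility of joining, at any instant of that type's windows. Every admitted customer is thus willing to pay, and the welfare is at least the revenue.

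**Theorem 4.** *Fix a finite set of laws satisfying (H), let $\Gamma$ be its area (3), and let $\varepsilon>0$. There is an instance with linear costs, with sojourn laws from this set and with $g\le1$, in which one timetable earns revenue at least $(\Gamma-\varepsilon)L$ for every size $L$.*

That construction uses many types. The next one uses a prescribed number.

**Theorem 5.** *Let $K\ge1$ and $q\ge3$ be integers. There is an instance with $K$ types, linear costs, exponential sojourn times and $g\le1$, in which one timetable earns revenue at least*
$$\frac{(q-1)(q-2)}{(q+1)^2}\,KL$$
*for every size $L$. In this instance $\max\mu_i/\min\mu_i=q^{3(K-1)}$ and $\max C_i/\min C_i=q^{5(K-1)}$.*

**Remark 3.** For large $q$ and $L$, each type in Theorem 5 contributes almost as much as it could in a park of its own. Under a monotone policy, all types together contribute asymptotically no more than one of them alone.

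### 4.2 The Worst-Case Ratio

Combining the upper bounds with the examples gives our main result.

**Theorem 6.**

**(a)** *Over instances with sojourn laws from a fixed finite set satisfying (H), the supremum of $r$ is the area $\Gamma$ of that set.*

**(b)** *Over instances with gamma laws of a common shape $k\ge1$ and means within a factor $M$, the supremum of $r$ is $k(1+\ln M)$. The exponential case is $k=1$.*

**(c)** *Over instances with $K$ exponential types, the suprema of $r$ and of $W/S_s$ both equal $K$.*

*These suprema do not change if the costs are required to be linear.*

**(d)** *Consider linear costs and at most $K$ exponential types, with means within a factor $M$ and cost coefficients within a factor $\Delta$. The supremum of $r$ lies between $m/24$ and $m$, where $m=\min\{K,\,1+\ln M,\,1+\ln\Delta\}$.*

*Proof.* Part (a) follows from Theorems 1, 2(b) and 4.

For gamma laws of shape $k$, the area is $k$ times the value of $\Gamma$ in (4), which gives the upper bound in (b). For $d$ rates in geometric progression with $\mu_d/\mu_1=M$, the area is $k[1+(d-1)(1-M^{-1/(d-1)})]$. This tends to $k(1+\ln M)$ as $d\to\infty$.

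Part (c) follows from Theorems 1, 3(a) and 5 by letting $q\to\infty$.

The upper bound in (d) follows from (b), (c) and Theorem 3(b). For the lower bound, put $x=\ln\min\{M,\Delta\}$ and $K'=\min\{K,1+\lfloor x/11\rfloor\}$, so that $K'\ge m/12$. Apply Theorem 5 with $K'$ types and $q=8$. The instance is allowed because $5\ln8<11$, and it has $r\ge42K'/81\ge m/24$. ∎

## 5 Numerical Comparisons

The following values come from Theorem 6. The number of types is unrestricted.

| Sojourn laws | Supremum of $r$ |
|---|---|
| Exponential, common mean | $1$ |
| Exponential, means $1$ and $2$ | $1.5$ |
| Exponential, means $1,2,4,8$ | $2.5$ |
| Exponential, any means in $[1,8]$ | $1+\ln8\approx3.08$ |
| Erlang of shape $3$, common mean | $3$ |

Our instances approach these values through large arrival rates and widely separated parameters. A visible gain already occurs with two types.

**Example 1.** Take exponential laws with $\mu_1=1$ and $\mu_2=20$. Let $u_1(x)=2-x$, $u_2(x)=(10-x)/500$ and $\Lambda_1=\Lambda_2=\Lambda$. Since $\mu_ixu_i(x)\le1$ for both types, we have $g\le1$.

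In each period of length $1/4$, admit type 1 for time $1/(4\Lambda)$, then admit type 2 for time $8/\Lambda$, and then close. As $\Lambda\to\infty$, the long-run mean of $N/L$ at the start of a period tends to
$$\frac{1/4}{e^{1/4}-1}+\frac{8}{e^5-1}\approx0.9345.$$
The two types then find average scaled crowds of $1.0595$ and $5.1845$, and they enter at average rates $L$ and $32L$. The welfare tends to about $(0.9405+0.3082)L\approx1.249L$. For each fixed $\Lambda$, monotone policies earn at most $L+o(L)$.

## 6 Proofs of the Main Results

We begin with the concentration of the count under monotone policies.

**Lemma 1.** *There is a constant $\kappa$, depending only on the sojourn laws, such that every monotone policy satisfies $\operatorname{Var}N(T)\le\kappa\sum_i\Lambda_i$ for all $T$.*

*Proof.* The list $\xi_t$ of the types and ages of the customers present is a Markov process. Put $f(t,\xi)=\mathbb E_\xi N(t)$, $\bar\theta=\max_i\theta_i$ and $\eta=\frac12\min_i\theta_i$. Choose $b>0$ such that $h_i(t)\ge\eta$ for all $i$ and all $t\ge b$. Put $\delta=b\eta e^{-3b\bar\theta}$. We claim that if $\xi'$ is $\xi$ with one customer added, then
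$$|f(t,\xi')-f(t,\xi)|\le(1-\delta)^{\lfloor t/(3b)\rfloor}.\tag{5}$$

Run two copies of the system, from $\xi$ and $\xi'$. Give them the same arrivals, and use the same uniform variable for each admission decision. Customers present in both copies leave both at the same time. Call a customer present in only one copy an *extra*. Departures of extras are generated by one independent Poisson clock of rate $\bar\theta$. Each ring carries a mark $U$, uniform on $[0,\bar\theta]$, and removes every extra whose current hazard rate is at least $U$.

Each copy always has at most one extra. Indeed, admission decisions can differ only when the counts differ, that is, when exactly one copy has an extra. By monotonicity, only the other copy can then admit a customer on its own. Consequently the clock acts on at most one customer per copy, and both copies have the correct law. Their counts differ by at most one. Once there are no extras, the copies agree forever.

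Condition on the history up to a time $v$, and let the next ring occur at $v+E$. If the clock never rang, at most one new extra would be created. Let $v+\zeta$ be its creation time, with $\zeta=\infty$ if there is none. The variable $\zeta$ is independent of $(E,U)$. On the event
$$E\in[b,3b]\setminus[\zeta,\zeta+b],\qquad U\le\eta,$$
all extras have age at least $b$ at the ring, and all of them leave. The permitted set for $E$ has length at least $b$, so this event has probability at least $\delta$. Repeating the argument on successive intervals of length $3b$ proves (5).

The process $Y_t=f(T-t,\xi_t)$ is a square-integrable martingale from $\mathbb EN(T)$ to $N(T)$. Conditioning on the next transition shows that it is absolutely continuous between admissions and departures. Hence $\operatorname{Var}N(T)$ is the expected sum of its squared jumps.

By (H) and (D), the mean jump intensity is at most $\sum_i(\Lambda_i+\theta_i\rho_i)$. By (5), a squared jump at time $t$ is at most $(1-\delta)^{\lfloor(T-t)/(3b)\rfloor}$. Integration gives
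$$\operatorname{Var}N(T)\le\frac{3b}{\delta}\sum_i\Lambda_i\Big(1+\frac{\theta_i}{\mu_i}\Big).\qquad∎$$

**Proof of Theorem 1.** Consider a monotone policy in the system of size $L$. We may assume that it sometimes admits a customer to an empty system. The process regenerates whenever it empties. A cycle has a density because it contains an exponential idle period, and it has finite mean by comparison with the $M/G/\infty$ queue. Thus $N(t)$ converges in law to a variable $N$. By (D), its moments converge as well. Moreover,
$$\mathbb EX_i(t)=L\Lambda_i\int_0^t\mathbb Ea_i(N(v))\,\bar B_i(t-v)\,dv\longrightarrow Lx_i,\qquad x_i:=\rho_i\,\mathbb Ea_i(N).$$
So $\mathbb EN=L|x|$, and Lemma 1 gives
$$\mathbb E\big(N/L-|x|\big)^2\le\frac{\kappa}{L}\sum_i\Lambda_i.\tag{6}$$

The functions $u_i^+$ are bounded and uniformly continuous. By (6) and (2), the welfare divided by $L$ is at most
$$\sum_i\Lambda_i\mathbb E\big[a_i(N)u_i(N/L)^+\big]\le\sum_i\mu_ix_iu_i(|x|)^++o(1)\le g+o(1),$$
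uniformly over monotone policies. Hence $\limsup_L S_{\rm mon}(L)/L\le g$.

It remains to show that $\liminf_L S_m(L)/L\ge g$. Let $z>0$ be the least value of $|x|$ among the maximizers in (1). On the slice $|x|=z$ the problem is a linear program. It therefore has a maximizer $x^*$ with at most one coordinate strictly between its bounds. So there are a set $A$ and a type $j\notin A$ such that $x_i^*=\rho_i$ on $A$, $x_j^*>0$, and all other coordinates vanish.

We have $u_i(z)>0$ on $A\cup\{j\}$. Otherwise, deleting the types with $u_i(z)\le0$ would give a maximizer with a smaller total. Take $\varepsilon>0$ so small that $u_i(z+\varepsilon)>0$ on $A\cup\{j\}$. Use the thresholds
$$n_i=\lceil L(z+\varepsilon)\rceil\ \ (i\in A),\qquad n_j=\lceil Lz\rceil,\qquad n_i=0\ \text{ otherwise}.$$

Let $\hat x$ be a limit point of the resulting vectors $x$ as $L\to\infty$. If $|\hat x|>z$, then (6) gives $\hat x_j=0$, and so $|\hat x|\le\sum_A\rho_i<z$, a contradiction. Thus $|\hat x|\le z$, and (6) gives $\hat x_i=\rho_i$ on $A$. If $|\hat x|<z$, then (6) also gives $\hat x_j=\rho_j$, and so $|\hat x|\ge z$, again a contradiction. Hence $\hat x=x^*$.

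Each admitted type $i$ customer pays at least $u_i(z+\varepsilon)$. Therefore $\liminf_L S_m(L)/L\ge\sum_i\mu_ix_i^*u_i(z+\varepsilon)$. Let $\varepsilon\to0$. ∎

The next lemma applies to all policies. It divides the crowd into layers according to mean sojourn time.

**Lemma 2.** *Let $p(0),p(1),\dots$ be bounded and nonnegative. Define*
$$\Phi(n)=\sum_i\rho_i\big(\mu_iu_i(n)-p(n)\big)^+,\qquad\Psi(n)=np(n-1),\qquad\Psi(0)=0.$$

**(a)** $W\le\Gamma\sup_n\,[\Phi(n)+\Psi(n)]$.

**(b)** *If $p$ is nonincreasing, then $W\le\sup_n\Phi(n)+\Gamma\sup_n\Psi(n)$.*

*Proof.* For $s\ge0$, let $N_s$ be the number of customers present whose type has mean sojourn time greater than $s$. Define
$$V=\int_0^\infty\sum_{k=0}^{N_s-1}p(k)\,ds.$$
Initially $V=0$, and its expectation stays bounded by (D). Admitting a type $i$ customer raises $V$ by
$$J_i=\int_0^{1/\mu_i}p(N_s)\,ds.$$
A departure of type $i$ lowers $V$ by $\int_0^{1/\mu_i}p(N_s-1)\,ds$. Every customer counted in $N_s$ has departure intensity at most $\theta(s)$. Departures therefore lower $V$ at rate at most $\int_0^\infty\theta(s)\Psi(N_s)\,ds$.

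The total utility up to time $T$ is the sum of three terms: the value of $V$ at time $T$, the decreases of $V$ at departures, and the amounts $u_i(N)-J_i$ at admissions. Taking expectations and dividing by $T$, we find that $W$ is at most the supremum over states of
$$\sum_i\Lambda_i\big(u_i(N)-J_i\big)^++\int_0^\infty\theta(s)\Psi(N_s)\,ds.\tag{7}$$

Since $N_s\le N$,
$$u_i(N)-J_i=\int_0^{1/\mu_i}\big(\mu_iu_i(N)-p(N_s)\big)\,ds\le\int_0^{1/\mu_i}\big(\mu_iu_i(N_s)-p(N_s)\big)^+ds.$$
For $s<1/\mu_i$ we have $\Lambda_i=\mu_i\rho_i\le\theta(s)\rho_i$. The first term of (7) is thus at most $\int_0^\infty\theta(s)\Phi(N_s)\,ds$, which proves (a).

If $p$ is nonincreasing, then $J_i\ge p(N)/\mu_i$. The first term of (7) is then at most $\Phi(N)$, which proves (b). ∎

**Proof of Theorem 2.** (a) Take $p(n)=S_m/(n+1)$, so that $\Psi\le S_m$. Fix $n$, and put $A=\{i:\mu_iu_i(n)>p(n)\}$ and $a=\sum_A\rho_i$.

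Give the types in $A$ the common threshold $n+1$, and exclude all others. This is an Erlang loss system with $n+1$ servers and offered load $a$. Erlang's formula, which holds for general sojourn laws, gives the blocking probability
$$\frac{a^{n+1}/(n+1)!}{\sum_{k=0}^{n+1}a^k/k!}\le\frac{a}{a+n+1}.$$
The inequality keeps only the last two terms of the denominator. The revenue of this policy is at most $S_m$, so
$$\sum_{i\in A}\Lambda_iu_i(n)\le S_m\Big(1+\frac a{n+1}\Big).$$
This says that $\Phi(n)\le S_m$. Lemma 2(b) now gives the result.

(b) For $z,w\ge0$, put
$$\psi(z,w)=zw+\sum_i\rho_i\big(\mu_iu_i(z)-w\big)^+.$$
Linear programming duality and (2) give
$$\min_{w\ge0}\psi(z,w)=\max\Big\{\sum_i\mu_ix_iu_i(z):\ 0\le x_i\le\rho_i,\ |x|\le z\Big\}\le g.$$
A minimizer can be chosen in $[0,\max_i\mu_iR_i]$, and it equals zero for $z\ge Z$.

Fix $\varepsilon>0$. Choose such minimizers on a fine grid of $[0,Z]$, interpolate linearly, and extend by zero. This defines a nonnegative function $\varphi$ with some Lipschitz constant $\ell$. The function $\psi$ is convex in $w$ and uniformly continuous on compact sets. For a sufficiently fine grid we therefore have $\psi(z,\varphi(z))\le g+\varepsilon$ for all $z\ge0$.

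Apply Lemma 2(a) to the system of size $L$, with $p(n)=\varphi(n/L)$. For $n\ge1$, the difference $p(n-1)-p(n)$ is at most $\ell/L$, and it vanishes when $n\ge LZ+1$. Hence, for all $n\ge 0$,
$$\Phi(n)+\Psi(n)\le L\,\psi\big(n/L,\varphi(n/L)\big)+\ell(Z+1)\le L(g+\varepsilon)+\ell(Z+1).$$
Thus $\limsup_L W(L)/L\le\Gamma(g+\varepsilon)$. Let $\varepsilon\to0$ and use Theorem 1. ∎

**Proof of Theorem 3.** (a) Fix a policy, a type $i$ and a horizon $T$. Let $\pi_n$ be the expected fraction of $[0,T]$ during which $X_i=n$. Let $U_n$ be the expected number of jumps of $X_i$ from $n$ to $n+1$. Counting crossings in the two directions gives
$$T\mu_i(n+1)\pi_{n+1}+\mathbb P(X_i(T)>n)=U_n\le T\Lambda_i\pi_n.$$
So $\pi_nn!/\rho_i^n$ is nonincreasing. It follows that $\pi$ is a mixture of the laws $\pi^{(k)}$, $0\le k\le\infty$, where $\pi^{(k)}$ is the Poisson law of mean $\rho_i$ conditioned to be at most $k$.

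Since $X_i\le N$, the expected utility earned by type $i$ is at most
$$\sum_{n\ge0}U_nu_i(n)^+\le TF(\pi)+R_i\rho_i,\qquad F(\pi):=\sum_{n\ge1}\pi_n\mu_in\,u_i(n-1)^+.$$
Let $n_e$ be the least integer with $u_i(n_e)<0$. For $k\le n_e$, the number $F(\pi^{(k)})$ is the welfare from admitting only type $i$, with threshold $k$. For $k>n_e$ we have $F(\pi^{(k)})\le F(\pi^{(n_e)})$, because only the normalizing constant changes. Thus $F(\pi)\le S_s$. Sum over the $K$ types, divide by $T$, and let $T\to\infty$.

(b) Work in the system of size $L$. Let $\gamma_1<\dots<\gamma_d$ be the distinct values of the $C_i$, and put $\gamma_0=0$. Define
$$A_j=\{i:C_i\ge\gamma_j\},\qquad N^j=\sum_{i\in A_j}X_i,\qquad V_j=\sum_{i\in A_j}\frac{R_i}{C_i}X_i-\sum_{k=0}^{N^j-1}c(k/L).$$
Admitting a customer of type $i\in A_j$ changes $V_j$ by $u_i(N^j/L)/C_i$. Also,
$$u_i(N/L)\le\sum_{j:\,i\in A_j}(\gamma_j-\gamma_{j-1})\frac{u_i(N^j/L)}{C_i}.$$
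So the utility of each admission is at most the resulting change in $\sum_j(\gamma_j-\gamma_{j-1})V_j$.

By (D), the expectation of $V_j^+$ is bounded in time. Departures lower $V_j$ at rate at most $D_j/\gamma_j$, where
$$D_j=\sum_{i\in A_j}\mu_iX_i\,u_i\big((N^j-1)/L\big)^+$$
and $D_j=0$ when $N^j=0$. Let $\omega$ be a common modulus of continuity of the $u_i^+$. Apply (2) with $z=N^j/L$, taking $x_i=\min\{X_i/L,\rho_i\}$ on $A_j$ and $x_i=0$ elsewhere. This gives
$$\frac{D_j}{L}\le g+\omega(1/L)\sum_i\Lambda_i+\sum_i\mu_iR_i\,(X_i/L-\rho_i)^+.$$
By (D), $\mathbb E(X_i/L-\rho_i)^+\le\sqrt{\rho_i/L}$. Hence $\mathbb ED_j\le L(g+o(1))$, uniformly over times and policies.

The changes of $V_j$ at admissions add up to its final value plus its decreases at departures. Therefore
$$\limsup_{L\to\infty}\frac{W(L)}L\le g\sum_{j=1}^d\frac{\gamma_j-\gamma_{j-1}}{\gamma_j}\le g(1+\ln\Delta).$$
Theorem 1 completes the proof. ∎

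We turn to the examples. A *batch plan* of period $\tau$ is a finite list of batches $k=1,\dots,m$. Batch $k$ has a type $i_k$, a size $z_k>0$ and a time $t_k$, where $0\le t_1\le\dots\le t_m<\tau$. Its *height* is
$$H_k=\sum_{l\le k}z_l\bar B_{i_l}(t_k-t_l)+\sum_{\nu\ge1}\sum_{l=1}^mz_l\bar B_{i_l}(\nu\tau+t_k-t_l).\tag{8}$$
This is the mass present just after batch $k$ when the plan has been repeated forever. The next lemma realizes a plan with ordinary Poisson arrivals.

**Lemma 3.** *Suppose that the $u_i$ are convex, as they are for linear costs. Fix a batch plan and numbers $y_k>H_k$. Let all $\Lambda_i$ equal a sufficiently large $\Lambda$. Then each period contains $m$ disjoint admission windows, independent of $L$, with the following properties for every $L$. Window $k$ admits $Lz_k$ customers of type $i_k$ on average. Joining at any instant of that window has expected utility at least $u_{i_k}(y_k)$.*

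*Proof.* Put $\sigma_k=(z_1+\dots+z_k)/\Lambda$ and $\sigma_0=0$, and take $\Lambda$ so large that $t_m+\sigma_m<\tau$. In each period, admit type $i_k$ during $[t_k+\sigma_{k-1},\,t_k+\sigma_k)$. These windows are disjoint and have the required mean numbers of admissions.

Let $t$ lie in window $k$. An admission in window $l\le k$ of the same period that precedes $t$ occurred at least $t_k-t_l$ earlier. An admission in window $l$, $\nu$ periods before, occurred at least $\nu\tau+t_k-t_l-\sigma_m$ earlier. So $\mathbb EN(t)/L$ is at most (8) with each argument in the double sum reduced by $\sigma_m$.

The reduced arguments are at least $(\nu-1)\tau$, and each $\bar B_i$ is continuous, nonincreasing and integrable. By dominated convergence, the bound tends to $H_k$ as $\Lambda\to\infty$. For large $\Lambda$ we thus have $\mathbb EN(t)/L\le y_k$. Jensen's inequality gives
$$\mathbb Eu_{i_k}(N(t)/L)\ge u_{i_k}(\mathbb EN(t)/L)\ge u_{i_k}(y_k).\qquad∎$$

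Both examples use linear utilities of the form
$$u_i(x)=\frac1{\mu_iy_i}\Big(2-\frac x{y_i}\Big).\tag{9}$$
This is the tangent to $1/(\mu_ix)$ at $x=y_i$. It satisfies $\mu_ixu_i(x)\le1$, so the objective in (1) is at most $\sum_ix_i/|x|=1$. Hence $g\le1$ for all arrival rates. If every batch of type $i$ has height below $y_i$, then Lemma 3 allows the flat toll $u_i(y_i)=1/(\mu_iy_i)$.

**Proof of Theorem 4.** Discard laws one at a time until no rectangle in (3) is contained in another. This does not change $\Gamma$. Number the remaining laws so that $\theta_1<\dots<\theta_d$ and $\mu_1<\dots<\mu_d$. In this proof $j$ indexes laws and $k$ indexes types. With $\theta_0=0$,
$$\Gamma=\sum_{j=1}^d\frac{\theta_j-\theta_{j-1}}{\mu_j}.$$

Fix $\beta\in(0,1)$. By (H), every sufficiently large $\tau$ satisfies $e^{-\beta\theta_1\tau}<1/2$ and
$$\bar B_j(t)\le e^{-\beta\theta_jt}\qquad(t\ge\tau,\ 1\le j\le d).$$
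Put $k_0=0$ and $k_j=\lfloor e^{\beta\theta_j\tau}\rfloor$. Create types $k=1,\dots,k_d$, and give type $k$ the law $B_j$ when $k_{j-1}<k\le k_j$. Give it the utility (9) with rate $\mu_j$ and $y_k=k+2d$.

The plan has period $\tau$. At time zero it has one batch of size one for each type, in increasing order of $k$. At most $k_j$ batches have law $B_j$, so
$$H_k\le k+\sum_{j=1}^dk_j\sum_{\nu\ge1}e^{-\beta\theta_j\nu\tau}\le k+\sum_{j=1}^d\frac1{1-e^{-\beta\theta_j\tau}}<y_k.$$
By Lemma 3, for a large common arrival rate there is a timetable with revenue
$$\frac L\tau\sum_{j=1}^d\frac1{\mu_j}\sum_{k=k_{j-1}+1}^{k_j}\frac1{k+2d}.\tag{10}$$
As $\tau\to\infty$, the inner sum is $\beta(\theta_j-\theta_{j-1})\tau+O(1)$. So (10), divided by $L$, tends to $\beta\Gamma$. Choose first $\beta$ close to one, then $\tau$ large, and then the arrival rate. ∎

**Remark 4.** The constant in Theorem 3(b) is also best possible if $c$ may be concave. Take one exponential type for each rate $\mu_j$, with
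$$u_j(x)=\frac1{\mu_j}\Big(\frac1{1+x}-\eta\Big),\qquad 0<\eta<1.$$
Then $c(x)=x/(1+x)$, $C_j=1/\mu_j$ and $g\le1$. Use the plan above, assigning type $j$ to all batches of law $B_j$. Lemma 3 bounds the welfare below by (10), with $1/(k+2d)$ replaced by $1/(k+2d+1)-\eta$. Let $\eta\to0$, then $\tau\to\infty$, and then $\beta\to1$. This gives ratios approaching $\Gamma$. For rates in geometric progression with $\mu_d/\mu_1=\Delta$, the value $\Gamma$ tends to $1+\ln\Delta$ as $d\to\infty$.

**Proof of Theorem 5.** For $i=1,\dots,K$, use the utility (9) with
$$\mu_i=q^{3i},\qquad y_i=q^{i-1}\frac{(q+1)^2}{q-1}.$$
The coefficient $C_i=1/(\mu_iy_i^2)$ is proportional to $q^{-5i}$, which gives the stated ratios.

Put $\tau_j=1/(q\mu_j)$, and call the points of $\tau_j\mathbb Z$ the *slots* of type $j$. Cancel a slot $t$ of type $j$ if there are $i<j$ and $t'\in\tau_i\mathbb Z$ with
$$0\le t'-t<(j-i)q^2\tau_j.$$
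Since $\tau_i/\tau_j=q^{3(j-i)}$, the cancelled fraction of type $j$ slots is at most
$$\sum_{l\ge1}lq^{2-3l}=\frac1{q(1-q^{-3})^2}\le\frac2q.$$
Place a batch of size $q^{j-1}$ in each remaining slot of type $j$. This is a plan of period $\tau_1$.

The contribution of type $j$ to any height is at most
$$\frac{q^{j-1}}{1-e^{-1/q}}<(q+1)q^{j-1}.$$
At a slot of type $i<j$, the latest batch of type $j$ has age at least $(j-i)q^2\tau_j$. The bound on its contribution then gains the factor $e^{-(j-i)q}\le q^{-2(j-i)}$.

So for every $j$, type $j$ contributes less than $(q+1)q^{i-1}q^{-|j-i|}$ to the height of a type $i$ batch. That height is therefore less than
$$(q+1)q^{i-1}\sum_{l\in\mathbb Z}q^{-|l|}=y_i.$$
By Lemma 3, for a large common arrival rate, type $i$ brings revenue at least
$$L\Big(1-\frac2q\Big)\frac{q^{i-1}}{\tau_i}\cdot\frac1{\mu_iy_i}=L\,\frac{(q-1)(q-2)}{(q+1)^2}.$$
Summing over the $K$ types completes the proof. ∎

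## 7 Conclusions and Extensions

We have determined how far the threshold approach of [13] extends to several customer types. Under (H), the worst-case ratio in large systems is the area $\Gamma$. For exponential laws, its supremum is $1+\ln M$ when the means lie within a factor $M$. Linear costs and fixed opening hours suffice to approach these values, and no use of real-time information can exceed them.

Several questions remain open.

1. Over all sizes, the worst-case value of $W/S_m$ for a fixed set of laws lies between $\Gamma$ and $\Gamma+1$. We do not know its exact value. Theorem 6(d) is likewise sharp only up to a constant factor.
2. Assumption (H) excludes, for example, deterministic and hyperexponential sojourn times. A formula for general laws would be of interest.
3. Theorem 1 uses monotonicity. We do not know how much of the gain can be obtained by non-monotone rules that depend only on the count.
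4. Our administrator knows each customer's type, and rejected customers do not return. Private types, or visitors who choose when to arrive, would add incentive constraints to the timetables.

## References

[1] M. O. Ball and M. Queyranne. Toward robust revenue management: competitive analysis of online booking. *Operations Research* 57 (2009), 950–963.

[2] N. M. Edelson and D. K. Hildebrand. Congestion tolls for Poisson queuing processes. *Econometrica* 43 (1975), 81–92.

[3] A. N. Elmachtoub and J. Shi. The power of static pricing for reusable resources. arXiv:2302.11723.

[4] E. A. Feinberg and F. Yang. Optimality of trunk reservation for an M/M/k/N queue with several customer types and holding costs. *Probability in the Engineering and Informational Sciences* 25 (2011), 537–560.

[5] R. Hassin and M. Haviv. *To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems.* Kluwer, 2003.

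[6] R. Hassin and L. Ravner. Using memory to control admission to unobservable queues. arXiv:2606.02464.

[7] P. J. Hunt and C. N. Laws. Optimization via trunk reservation in single resource loss systems under heavy traffic. *Annals of Applied Probability* 7 (1997), 1058–1079.

[8] R. Levi and A. Radovanović. Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Operations Research* 58 (2010), 503–507.

[9] B. L. Miller. A queueing reward system with several customer classes. *Management Science* 16 (1969), 234–245.

[10] P. Naor. The regulation of queue size by levying tolls. *Econometrica* 37 (1969), 15–24.

[11] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis* 256 (2009), 810–864.

[12] I. Ch. Paschalidis and J. N. Tsitsiklis. Congestion-dependent pricing of network services. *IEEE/ACM Transactions on Networking* 8 (2000), 171–184.

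[13] Y. Su and J. Li. Equilibrium, social welfare, and revenue in an infinite-server queue. arXiv:2212.03576.
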